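# ON THE TIGHT COMPLEXITY OF THE ADAMUON OPTIMIZER UNDER THE COSINE ASSUMPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of AdaMuon assumes that the cosine between the momentum and the update never falls below some $\kappa>0$. Its iteration bounds then contain a factor $\kappa^{-4}$ that is absent for Muon. We prove that this factor is necessary. We study the same algorithm, with exact polar factors, constant momentum and no weight decay, on $m\times n$ matrices with $m\ge n\ge64$. For $\kappa$ below an absolute constant and small $\epsilon$, the worst-case number of iterations needed to reach expected nuclear gradient norm $\epsilon$ is
$$\Theta\big(\kappa^{-2}nL\Delta\epsilon^{-2}+\kappa^{-4}n^2L\Delta\sigma^2\epsilon^{-4}\big).$$
The lower bound holds for every momentum parameter and every learning rate schedule fixed in advance. For constant learning rates it also holds on convex functions with a Lipschitz Hessian. For constant learning rates on convex functions, with iterates within spectral distance $D$ of the solution set, we prove that expected suboptimality $\epsilon$ requires $\Omega(\kappa^{-4}n^2LD^4\sigma^2\epsilon^{-3})$ iterations. The proofs use a Hadamard matrix whose polar factor is unchanged when its diagonal is negated.

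## 1 INTRODUCTION

### 1.1 BACKGROUND

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum. AdaMuon (Si et al., 2025) takes entrywise signs before the polar factor, divides by an entrywise second moment afterwards, and rescales the result. These operations can turn the update away from the momentum.

Anonymous (2026) therefore assumes that the cosine between the two is at least $\kappa$, and supports this with measurements on GPT-2. That paper derives rates for smooth functions, for functions with a Lipschitz Hessian, and for smooth star-convex functions. It treats $\kappa$ as a constant, but solving its inequalities for the number of iterations gives a factor $\kappa^{-4}$. The smallest cosine it measures is $0.035$, so this exponent matters.

One might expect a better exponent. The proofs use only the length of the update and its cosine, so they allow an adversary to choose the rest of the update, whereas AdaMuon follows a fixed formula. We show that suitable objectives make this formula behave as badly as the adversary.

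### 1.2 RELATED WORK

**Upper bounds:** Shen et al. (2025) proved an $\mathcal O(n^2L\Delta\sigma^2\epsilon^{-4})$ bound for Muon with no alignment assumption. Anonymous (2026) proved the AdaMuon bounds studied here. Kim et al. (2026) obtained a similar $T^{-1/4}$ rate for approximate linear minimization oracles, with a constant inversely proportional to the approximation factor.

**Failure of alignment:** Smirnova & Kravatskiy (2026) showed that taking signs before the polar factor, after it, or on both sides can give an ascent direction. Kim et al. (2026) showed that stateless AdaMuon can diverge on a convex quadratic. These examples have negative cosine, so they give no lower bound under the cosine assumption.

**Lower bounds:** Arjevani et al. (2023) established the $\epsilon^{-4}$ oracle bound in high dimension. Zhang & Lin (2026a) and Hübler et al. (2026) proved oracle bounds in spectral geometry. Such bounds do not involve $\kappa$. The closest work is Zhang & Lin (2026b), whose deterministic lower bound for NorMuon grows as the inverse square of its alignment. Our bounds are stochastic, have exponent four, and allow $\kappa\to0$ at a fixed matrix size.

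**Ideas we borrow:** Keeping a large gradient in a direction that the iterates never explore, while limiting the decrease in each step, follows Drori & Shamir (2020) and Zhang & Lin (2026b). Rare large gradients were used against adaptive and sign methods by Reddi et al. (2018) and Karimireddy et al. (2019). Cycles are a standard obstruction for momentum methods (Goujaud et al., 2025).

### 1.3 CONTRIBUTIONS

All lower bounds below concern Algorithm 1 with $m\ge n\ge64$, small $\kappa$ and small $\epsilon$.

- We reduce AdaMuon exactly, including its second moment, to a sign method whose steering signal can be chosen separately from the slope along its path (Lemma 2.4).
- We show that the smooth nonconvex bound of Anonymous (2026) is tight in $\kappa,n,L,\Delta,\sigma$ and $\epsilon$ simultaneously, even if predetermined learning rate schedules are allowed (Theorem 3.3).
- For constant learning rates, convexity and a Lipschitz Hessian do not improve that bound (Theorem 3.6).
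- For constant learning rates on convex functions, we determine the complexity of reducing the function value up to a logarithm, when distance is measured to the solution set (Theorem 3.8).

## 2 PRELIMINARIES

### 2.1 MAIN PROBLEM AND ASSUMPTIONS

We minimize $f(W)=\mathbb E_\xi f(W;\xi)$ over $\mathbb R^{m\times n}$, where $m\ge n\ge64$, and write $f^*=\inf f$. An *instance* consists of $f(\cdot;\xi)$, the law of $\xi$, and a starting point $W_0$. The Euclidean norm of a vector is $|\cdot|$. The constants $c,C>0$ and those hidden in $\mathcal O,\Omega,\Theta$ are absolute.

**Assumption 2.1.** *The gradient of $f$ is $L$-Lipschitz in the Frobenius norm.*

**Assumption 2.2.** *For every $W$, $\mathbb E\nabla f(W;\xi)=\nabla f(W)$ and $\mathbb E\|\nabla f(W;\xi)-\nabla f(W)\|_{\rm F}^2\le\sigma^2$.*

### 2.2 ADAMUON

We study Algorithm 2 of Anonymous (2026), allowing the learning rate to vary. We set $\operatorname{Sign}(0)=0$, and $\operatorname{polar}(Z)=UV^\top$ for a compact SVD $Z=U\Sigma V^\top$. The stabilizer $\nu$ is added to every entry, as in Si et al. (2025).

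> **Algorithm 1** AdaMuon with exact polar factors
>
> **Input:** $W_0$, learning rates $\eta_t>0$, momentum $\beta\in[0,1)$, stabilizer $\nu>0$. Set $M_{-1}=V_{-1}=0$.
>
> For $t=0,1,\dots$, draw an independent sample $\xi_t$ and compute
> 1. $M_t=\beta M_{t-1}+\nabla f(W_t;\xi_t)$
> 2. $O_t=\operatorname{polar}(\operatorname{Sign}(M_t))$
> 3. $V_t=\beta V_{t-1}+(1-\beta)O_t\odot O_t$
> 4. $\hat O_t=O_t\oslash(\sqrt{V_t}+\nu)$
> 5. $W_{t+1}=W_t-0.2\sqrt{mn}\,\eta_t\hat O_t/\|\hat O_t\|_{\rm F}$

**Assumption 2.3** (Cosine assumption at time $t$). *Almost surely, $M_t\neq0$ and $\langle M_t,\hat O_t\rangle\ge\kappa\|M_t\|_{\rm F}\|\hat O_t\|_{\rm F}$.*

Our instances are built from
$$H=(\mathbf 1\mathbf 1^\top-2I_4)\otimes(\mathbf 1\mathbf 1^\top-2I_4).$$
This symmetric $16\times16$ matrix has entries $\pm1$, has unit diagonal, and satisfies $H^2=16I$.

Let $m'\le m$ and $n'\le n$ be the largest powers of two. Let $\Gamma$ consist of $n'/16$ columns of a Hadamard matrix of order $m'/16$. Given $16\times16$ matrices $Z_1,\dots,Z_4$, form the block diagonal matrix containing each of them $n'/64$ times. Multiply it on the left by $\Gamma\otimes I_{16}$, pad with zeros to size $m\times n$, and call the result $[Z_l]$. For $w,z\in\mathbb R^4$, define
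$$\mathcal W(w,z)=\frac{2}{\sqrt{m'n'}}\,\big[\,w_lH+z_l(H-I)\,\big].$$
A function $\varphi(w,z;\xi)$ *lifts* to $f(W;\xi)=\varphi(w,z;\xi)$, where $\mathcal W(w,z)$ is the orthogonal projection of $W$ onto the range of $\mathcal W$.

**Lemma 2.4.** *(i) We have $\|\mathcal W(w,z)\|_{\rm F}=\Theta(|(w,z)|)$. Every $Z$ in the range of $\mathcal W$ satisfies*
$$\|Z\|_2\le\sqrt{128/n}\,\|Z\|_{\rm F},\qquad \|Z\|_*\ge\sqrt{n/128}\,\|Z\|_{\rm F}.$$

*(ii) Run Algorithm 1 on the lift of $\varphi$ from $\mathcal W(w_0,0)$. Put $h_t=0.1\sqrt{mn}\,\eta_t$ and*
$$p_t=\sum_{i=0}^t\beta^{t-i}\nabla_w\varphi(w_i,0;\xi_i),\qquad q_t=\sum_{i=0}^t\beta^{t-i}\nabla_z\varphi(w_i,0;\xi_i).$$
*As long as no coordinate of $q_t$ vanishes, the iterates are $W_t=\mathcal W(w_t,0)$, where*
$$w_{t+1}=w_t-h_ty_t,\qquad y_t=\operatorname{sign}(q_t).\tag{1}$$
*If $\langle p_t,y_t\rangle\ge0$, the cosine between $M_t$ and $\hat O_t$ is $\Theta\big(\langle p_t,y_t\rangle/(|p_t|+|q_t|)\big)$.*

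Thus AdaMuon moves in $w$ but takes its direction from the derivative in $z$.

## 3 LOWER BOUND ANALYSIS

We construct instances in the variables $(w,z)$ and then lift them. In the lemmas, $G>0$ is a gradient scale, and we assume $\kappa\le1/2$ and $G^2\le L\Delta/16$. Put
$$\theta=1-\beta,\qquad R=\frac\Delta G,\qquad T_0=\frac{L\Delta}{(\kappa G)^2}\Big(1+\frac{\sigma^2}{(\kappa G)^2}\Big).$$

**Definition 3.1.** *An instance $\varphi$ is admissible if its gradient is $\mathcal O(L)$-Lipschitz, its oracle is unbiased with variance $\mathcal O(\sigma^2)$, its initial gap is $\mathcal O(\Delta)$, and the following holds almost surely for all $t\le T_0/10$: no coordinate of $q_t$ vanishes, and*
$$\langle p_t,y_t\rangle\ge\Omega(\kappa)\,(|p_t|+|q_t|).\tag{2}$$

### 3.1 NONCONVEX CASE UNDER FROBENIUS NORM LIPSCHITZ SMOOTHNESS

**Lemma 3.2.** *Suppose $\log_2(2+\sigma^2/(\kappa G)^2)\le L\Delta/(2\kappa G)^2$. For every $\beta$ and every positive sequence $(h_t)$, there is an admissible instance with $\mathbb P(|\nabla\varphi(w_t,0)|\ge G)\ge2/3$ for each $t\le T_0/10$.*

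Define
$$T_{\rm nc}=\frac{nL\Delta}{\kappa^2\epsilon^2}+\frac{n^2L\Delta\sigma^2}{\kappa^4\epsilon^4}.$$

**Theorem 3.3.** *Let $L,\Delta>0$, $\sigma\ge0$ and $0<\kappa\le c$. Let $\epsilon>0$ be small enough that*
$$\epsilon\le c\sqrt{nL\Delta},\qquad \log\Big(2+\frac{n\sigma^2}{\kappa^2\epsilon^2}\Big)\le\frac{c\,nL\Delta}{\kappa^2\epsilon^2}.$$
*For every $\beta\in[0,1)$ and every positive sequence $(\eta_t)$ fixed in advance, there is an instance satisfying Assumptions 2.1 and 2.2 and $f(W_0)-f^*\le\Delta$ with the following property. At every time $t\le cT_{\rm nc}$, Assumption 2.3 holds and*
$$\mathbb E\|\nabla f(W_t)\|_*>\epsilon.$$

**Remark.** Under Assumptions 2.1–2.3 and a constant learning rate, Anonymous (2026, Theorem 3.2) gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_*\le\frac C\kappa\Big(\frac{\Delta}{\eta T\sqrt m}+\frac{\sqrt{nL\Delta}}{\theta T}+\frac{nL\eta\sqrt m}{\theta}+\sigma\sqrt{n\theta}\Big).$$
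Take $\theta=\Theta(\min\{1,\kappa^2\epsilon^2/(n\sigma^2)\})$ and $\eta=\Theta(\theta\kappa\epsilon/(nL\sqrt m))$. The right side is then at most $\epsilon$ for some $T=\mathcal O(T_{\rm nc})$. Hence the complexity is $\Theta(T_{\rm nc})$, and its leading term exceeds Muon's bound by a factor of order $\kappa^{-4}$.

**Proof Sketch.** If $\theta\sigma^2\ge(\kappa G)^2$, the momentum has too short a memory to average out skewed noise, and one coordinate climbs faster than another descends. Otherwise its memory is long. We then let one coordinate descend steadily while a second zigzags and climbs on every leg. The climb cancels the descent except near the turns. Successive legs have opposite gradients, so the momentum remains aligned with the update. Each turn lowers $f$ by $\mathcal O((\kappa G)^2/L)$, and turns are needed only once in every $\Theta(1+\sigma^2/(\kappa G)^2)$ steps. Appendix B gives the proof.

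### 3.2 THE CASE OF A LIPSCHITZ HESSIAN

**Assumption 3.4.** *The third derivative of $f$, as a trilinear form on $(\mathbb R^{m\times n},\|\cdot\|_{\rm F})$, has operator norm at most $s$ everywhere.*

**Lemma 3.5.** *For every $\beta$ and every constant step $h>0$, there is an admissible convex instance whose third derivative is $\mathcal O(G^3/\Delta^2)$. For each $t\le T_0/10$, the point $(w_t,0)$ is almost surely within $\mathcal O(R)$ of $\arg\min\varphi$, and*
$$\mathbb P\big(\varphi(w_t,0)-\min\varphi\ge\Delta/2\big)\ge2/3.$$

**Theorem 3.6.** *Let $L,\Delta,s>0$, $\sigma\ge0$, $0<\kappa\le c$ and*
$$0<\epsilon\le c\sqrt n\,\min\{\sqrt{L\Delta},\,(s\Delta^2)^{1/3}\}.$$
*For every $\beta\in[0,1)$ and every constant $\eta>0$, the conclusion of Theorem 3.3 holds with a convex $f$ that also satisfies Assumption 3.4.*

**Remark.** Anonymous (2026, Theorem 3.8) uses Assumption 3.4 in place of Assumption 2.1. With $\kappa$ displayed, its leading term is $\kappa^{-4}m^{-1/2}n^{3/2}J^*\Delta\sigma^2\epsilon^{-4}$, where $J^*$ measures curvature along the run. On our instances $J^*\le mnL$. At a fixed matrix size, that term is therefore optimal in $\kappa,\Delta,\sigma,\epsilon$ and the bound on $J^*$. Letting $L\to\infty$ also shows that curvature cannot be removed from the bound: no finite number of iterations depending only on $m,n,s,\Delta,\sigma,\kappa,\epsilon$ suffices.

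**Proof Sketch.** If $h\ge\theta\kappa G/L$, we trap some coordinates in a cycle. In the main case the cycle is a diamond in a quadratic bowl. The momentum lags behind the gradient there, so it stays aligned with a motion that makes no progress. Smaller steps are either stalled by noise or too slow. Appendix C gives the proof.

### 3.3 CONVEX CASE UNDER FROBENIUS NORM LIPSCHITZ SMOOTHNESS

**Assumption 3.7** (at time $t$). *Almost surely, some minimizer $W^*$ of $f$ satisfies $\|W_t-W^*\|_2\le D$.*

Anonymous (2026, Assumption 3.11) requires one minimizer for all $t$, so our assumption is weaker. That paper uses its assumption only to obtain $f(W_t)-f^*\le D\|\nabla f(W_t)\|_*$. For convex $f$, this inequality also follows from Assumption 3.7, so its upper bound applies unchanged. Define
$$T_{\rm cvx}=\frac{nLD^2}{\kappa^2\epsilon}+\frac{n^2LD^4\sigma^2}{\kappa^4\epsilon^3}.$$

**Theorem 3.8.** *Let $L,D>0$, $\sigma\ge0$, $0<\kappa\le c$ and $0<\epsilon\le c\,nLD^2$. For every $\beta\in[0,1)$ and every constant $\eta>0$, there is a convex instance satisfying Assumptions 2.1 and 2.2 and $f(W_0)-f^*\le C\epsilon$ with the following property. At every time $t\le cT_{\rm cvx}$, Assumptions 2.3 and 3.7 hold and*
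$$\mathbb Ef(W_t)-f^*>\epsilon.$$

**Remark.** For initial gap $\Delta$ and $0.2\kappa\eta\sqrt m\le D$, Anonymous (2026, Theorem 3.12) bounds $\mathbb Ef(W_T)-f^*$ by
$$\Delta\Big(1-\frac{0.2\kappa\eta\sqrt m}{D}\Big)^T+\mathcal O\Big(\frac{\eta\sqrt{mnL}}{\theta}\Big(\frac{D\sqrt{nL}}\kappa+\sqrt\Delta\Big)+\frac{\sigma D\sqrt{n\theta}}\kappa\Big).$$
Here $\Delta\le nLD^2/2$. Taking $\theta=\Theta(\min\{1,\kappa^2\epsilon^2/(nD^2\sigma^2)\})$ and $\eta=\Theta(\theta\kappa\epsilon/(nLD\sqrt m))$ gives $\mathcal O(T_{\rm cvx}\log(2+\Delta/\epsilon))$ iterations. Theorem 3.8 matches this up to the logarithm. The remark after that theorem reports $\mathcal O(nLD^2\kappa^{-2}\epsilon^{-3}\log(\Delta/\epsilon))$, which omits a factor $nD^2\sigma^2/\kappa^2$. Under Assumption 3.7 this factor is necessary.

**Proof Sketch.** Apply Lemma 3.5 with $\Delta=\Theta(\epsilon)$ and $R=\Theta(\sqrt nD)$. Appendix D gives the details.

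## 4 SCOPE OF THE RESULTS

The hard instance depends on the hyperparameters, as is usual for lower bounds on a specific algorithm. We do not treat finitely many Newton–Schulz steps, weight decay, varying momentum, or learning rates chosen from observed gradients. We also do not prove Theorem 3.8 with a single minimizer for all times, because our iterates drift along directions in which $f$ is constant.

## A APPENDIX

### A.1 PROOF OF LEMMA 2.4

*(i)* Each block occurs in $[Z_l]$ exactly $m'n'/1024$ times, up to sign. The block $w_lH+z_l(H-I)$ has 16 entries equal to $w_l$ and 240 entries equal to $\pm(w_l+z_l)$. Hence
$$\|\mathcal W(w,z)\|_{\rm F}^2=\tfrac1{16}\big(|w|^2+15|w+z|^2\big),$$
which gives the norm equivalence.

The columns of $\Gamma\otimes I_{16}$ are orthogonal and have equal length. So the largest singular value of $Z=[Z_l]$ has multiplicity at least $n'/64\ge n/128$. This bounds $\|Z\|_2$, and $\|Z\|_{\rm F}^2\le\|Z\|_2\|Z\|_*$ bounds $\|Z\|_*$.

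*(ii)* For $a\in\{0,1,2\}$,
$$H-aI=\frac H4\Big(4I-\frac{aH}4\Big).$$
The first factor is orthogonal. The second is symmetric with eigenvalues $4\pm a>0$. Therefore
$$\operatorname{polar}\big(y(H-I)+xI\big)=yH/4\qquad\text{for }y\in\{\pm1\},\ x\in\{-1,0,1\}.\tag{3}$$

Every gradient of the lift lies in the range of $\mathcal W$, so $M_t=[\alpha_l(H-I)+\alpha_l'I]$ for some scalars $\alpha_l,\alpha_l'$. By induction on $t$ and the chain rule,
$$\langle M_t,\mathcal W(w,z)\rangle=\langle p_t,w\rangle+\langle q_t,z\rangle.\tag{4}$$
Since $H-I$ is orthogonal to $I$, the coordinate $q_{t,l}$ is a positive multiple of $\alpha_l$.

Entrywise signs commute with the bracket $[\,\cdot\,]$. Together with (3) and $\Gamma^\top\Gamma=(m'/16)I$, this gives $O_t=[y_{t,l}H]/\sqrt{m'}$. All entries in the $m'\times n'$ corner of $O_t$ have the same magnitude, and the other entries vanish. This is true at all earlier steps too, so $V_t$ is constant on the corner. Thus $\hat O_t$ is a positive multiple of $\mathcal W(y_t,0)$, which has Frobenius norm 2. This proves (1).

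By (4), the cosine is $\langle p_t,y_t\rangle/(2\|M_t\|_{\rm F})$. By (4) and (i), $\|M_t\|_{\rm F}=\Theta(|p_t|+|q_t|)$. ∎

### A.2 NOTATION AND SKEWED NOISE

Fix a convex $C^\infty$ function $\Psi$ with $\Psi=0$ on $(-\infty,0]$ and $\Psi'=1$ on $[1,\infty)$. Then $0\le\Psi'\le1$ and $x-1\le\Psi(x)\le\max\{x,0\}$. We often use $\Delta/R^2=G/R\le L/16$.

For a sequence $(x_i)$, write
$$S_t=\sum_{i=0}^t\beta^i,\qquad \overline{x}_t=\frac1{S_t}\sum_{i=0}^t\beta^{t-i}x_i.$$
Let $k=\lceil5/\theta\rceil\le6/\theta$. The terms with $t-i\ge k$ carry a fraction at most $\beta^k\le e^{-5}<1/100$ of the weight in $\overline x_t$.

Let $\rho=\theta/1000$. For $t\in\mathbb Z$, take independent $I_t\sim\text{Bernoulli}(\rho)$ and $U_t\sim\text{Uniform}[-1,1]$, and put
$$\xi_t=4(I_t/\rho-1)+U_t.$$
Then $\mathbb E\xi_t=0$, $\mathbb E\xi_t^2=\mathcal O(1/\theta)$ and $\xi_t\ge-5$.

**Lemma A.1.** *There is a stationary $\{0,1\}$-valued sequence $(X_t)_{t\in\mathbb Z}$ with $\mathbb EX_t\le1/8$ such that, for $t\ge0$, $X_t=0$ implies $\overline\xi_t\le-2$.*

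*Proof.* Set $X_t=0$ exactly when $I_t=\dots=I_{t-k+1}=0$ and $\theta\sum_{i\ge k}\beta^iI_{t-i}\le\rho/8$. A union bound and Markov's inequality give $\mathbb EX_t\le k\rho+8\beta^k<1/8$.

Suppose $X_t=0$. If $t<k$, then $\overline I_t=0$. Otherwise $S_t\ge1/(2\theta)$, so $\overline I_t\le\rho/4$. In both cases $\overline\xi_t\le4\overline I_t/\rho-3\le-2$. ∎

### A.3 THE RIDGE INSTANCE

Let $\Phi$ be either $\Psi$ or $\Psi+19\Psi(\cdot-4)$. Start at $w_0=0$ and define
$$u=\kappa w_1+z_1+z_3+z_4,\qquad v=w_2+z_1+z_2+z_3+z_4,\qquad \ell=3+\frac{u+4\kappa v}{R},$$
$$\varphi(w,z;\xi)=\Delta\Phi(\ell)+4\kappa G\,\xi\,v.\tag{5}$$
In formulas defining $\varphi$, subscripts on $w$ and $z$ denote coordinates.

The mean of (5) is convex and has minimum zero. Its initial gap is $\mathcal O(\Delta)$, its Hessian is $\mathcal O(L)$, and its third derivative is $\mathcal O(G^3/\Delta^2)$. With the noise of Section A.2, the variance is $\mathcal O((\kappa G)^2/\theta)$.

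The momentum is $A_t\nabla u+B_t\nabla v$, where
$$A_t=GS_t\,\overline{\Phi'(\ell)}_t\ge0,\qquad B_t=4\kappa GS_t\big(\overline{\Phi'(\ell)}_t+\overline\xi_t\big).$$
Thus
$$p_t=(\kappa A_t,B_t,0,0),\qquad q_t=(A_t+B_t,\ B_t,\ A_t+B_t,\ A_t+B_t).$$
Given the past, $A_t$ is determined and $B_t$ has a density. So almost surely no coordinate of $q_t$ vanishes.

If $A_t+B_t>0$, then $\langle p_t,y_t\rangle=\kappa A_t+|B_t|$. Otherwise $A_t\le|B_t|$ and $\langle p_t,y_t\rangle\ge|B_t|/2$. Both cases give (2). Hence the noisy ridge is admissible whenever $\theta\sigma^2\ge(\kappa G)^2$. Finally, (1) gives
$$\ell_{t+1}-\ell_t=-\frac{\kappa h_t}R(y_{t,1}+4y_{t,2})\ge\frac{\kappa h_t}R\big(3-8\cdot\mathbf 1\{B_t>0\}\big).\tag{6}$$

## B NONCONVEX CASE UNDER FROBENIUS NORM LIPSCHITZ SMOOTHNESS

### B.1 PROOF OF LEMMA 3.2

**Case 1: $\theta\sigma^2\ge(\kappa G)^2$.** Use the noisy ridge with $\Phi=\Psi$. Since $\Phi'\le1$, Lemma A.1 shows that $X_i=0$ implies $B_i<0$. For $t\ge1$, (6) and Markov's inequality give
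$$\mathbb P(\ell_t<3)\le\mathbb P\Big(\sum_{i<t}h_iX_i>\frac38\sum_{i<t}h_i\Big)\le\frac13.$$
Also $\ell_0=3$. Whenever $\ell_t\ge3$, we have $\partial_{z_1}\varphi(w_t,0)\ge G$.

**Case 2: $\theta\sigma^2<(\kappa G)^2$.** We use exact gradients.

*The planned path.* Let $P$ be the largest power of two not exceeding $\max\{1,\sigma^2/(\kappa G)^2\}$. Then $\theta P\le1$. Let $N=\lceil L\Delta/(\kappa G)^2\rceil$. Starting from $t_0=0$, divide time into blocks $[t_j,t_{j+1})$ of length $\min\{2^j,P\}$, for $0\le j<N$. By hypothesis at least half of the blocks have length $P$, so $t_N\ge NP/2\ge T_0/8$.

Plan the signs $y_t=(1,(-1)^j,1,1)$ on block $j$, and define the planned path by (1), starting from the origin. Its first coordinate at time $t$ is $-\tau_t$, where $\tau_t=\sum_{i<t}h_i$. The quantity $w_1-(-1)^jw_2$ is constant on block $j$ of this path. Subtract that constant to obtain an affine function $\lambda_j(w)$ that vanishes there.

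*The function.* Put $r=\kappa G/L$ and
$$\chi_j(\tau)=\Psi'\Big(\frac{\tau-\tau_{t_j}}r\Big)\Psi'\Big(\frac{\tau_{t_{j+1}}-\tau}r\Big),$$
$$\omega(\tau)=\Psi'\Big(1+\frac\tau r\Big)\Psi'\Big(1+\frac{\tau_{t_N}-\tau}r\Big)-\sum_j\chi_j(\tau).$$
The supports of the $\chi_j$ have disjoint interiors. The function $\omega$ takes values in $[0,1]$ and equals $1-\sum_j\chi_j$ on $[0,\tau_{t_N}]$. It vanishes except within distance $r$ of one of the $N+1$ points $\tau_{t_j}$.

The numbers $\tau_t$ are distinct. So there is a smooth compactly supported $F$ with $F(-\tau_t)=y_{t,2}-\beta y_{t-1,2}$ for $t<t_N$, where $y_{-1}=0$. Define
$$\begin{aligned}\varphi(w,z)={}&\kappa Gr\sum_j\chi_j(-w_1)\sin\frac{\lambda_j(w)}r-\kappa G\int_0^{-w_1}\omega(\tau)\,d\tau\\&+\Delta\sum_{l\in\{1,3,4\}}\sin\frac{z_l}R+\delta F(w_1)\sin z_2.\end{aligned}$$
Choose $\delta\in(0,G]$ so small that the last term is bounded by $\Delta$ and its Hessian by $L$.

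The first line has Hessian $\mathcal O(\kappa G/r)=\mathcal O(L)$ and absolute value $\mathcal O(\kappa GrN)=\mathcal O(\Delta)$. The remaining sum has Hessian $\mathcal O(\Delta/R^2)$ and absolute value at most $3\Delta$. This verifies smoothness and the initial gap.

*The run follows the plan.* At the planned point for a time $t$ in block $j$, we have $\lambda_j=0$ and $z=0$. Hence
$$\nabla_w\varphi=\kappa G\big(1,\,-(-1)^j\chi_j(\tau_t),\,0,\,0\big),\qquad\nabla_z\varphi=\big(G,\,\delta F(-\tau_t),\,G,\,G\big).$$
The second coordinate of $q_t$ telescopes, so $q_t=(GS_t,\delta y_{t,2},GS_t,GS_t)$. By induction the run follows the plan. In particular $|\nabla\varphi(w_t,0)|\ge G$ for all $t<t_N$.

*The cosine.* Since $|p_t|+|q_t|=\mathcal O(GS_t)$, it suffices to prove $\langle p_t,y_t\rangle\ge\kappa GS_t/34$. The factor $\chi_j(\tau_t)$ vanishes at the first time of each block. So if $t=0$ or $P=1$, then $\langle p_t,y_t\rangle=\kappa GS_t$.

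Otherwise $\theta\le1/2$, and therefore $\beta^{2P}\ge4^{-2\theta P}\ge1/16$. Give each time $i\le t$ the weight $\beta^{t-i}$. Let $S^+$ be the total weight of the blocks with the same parity as the current block, and let $S^-=S_t-S^+$. The gradient formula gives
$$\langle p_t,y_t\rangle\ge\kappa G(S_t-S^+)=\kappa GS^-.$$
A block $j\ge1$ is at most twice as long as block $j-1$, and weights in these two blocks differ by a factor of at most 16. Its total weight is thus at most 32 times that of block $j-1$. If block 0 is counted in $S^+$, then block 1 is complete and outweighs it. Hence $S^+\le33S^-$, as required. ∎

### B.2 PROOF OF THEOREM 3.3

By Lemma 2.4(i), lifting changes variances and the norms of the first three derivatives by absolute factors only. It preserves function values and the infimum.

Apply Lemma 3.2 with $L/C$, $\Delta/C$, $\sigma/C$ and $C\kappa$ in place of $L,\Delta,\sigma,\kappa$, and with $G=C\epsilon/\sqrt n$. For a large enough $C$, the lift satisfies Assumptions 2.1 and 2.2 and has initial gap at most $\Delta$. By (2) and Lemma 2.4(ii), it also satisfies Assumption 2.3. Moreover, for $t\le T_0/10$,
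$$\mathbb E\|\nabla f(W_t)\|_*=\Omega(\sqrt n\,G)>\epsilon.$$
With these parameters $T_0=\Theta(T_{\rm nc})$. Taking $c$ small enough ensures both the hypotheses of the lemma and $cT_{\rm nc}\le T_0/10$. ∎

## C THE CASE OF A LIPSCHITZ HESSIAN

### C.1 PROOF OF LEMMA 3.5

We distinguish five cases. Only Case 4 uses noise. Apart from perturbations multiplied by an arbitrarily small $\delta>0$, each function below is a convex quadratic plus a bounded number of terms $a\Psi(\lambda)$. In these terms $0\le a=\mathcal O(\Delta)$, and $\lambda$ is affine with gradient $\mathcal O(1/R)$. They are convex, with Hessian $\mathcal O(L)$ and third derivative $\mathcal O(\Delta/R^3)=\mathcal O(G^3/\Delta^2)$.

**Case 1: $h\ge4R$.** Put $x=\frac14\sum_l(w_l+z_l)$, start at the origin, and take
$$\varphi=\Delta\Psi(2+x/R)+\Delta\Psi\big(2-(x+h)/R\big).$$
Here $p_t=q_t$, and this vector has four equal coordinates. The derivative in $x$ is $G$ at $0$ and $-G$ at $-h$. We have
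$$\sum_{i=0}^t\beta^{t-i}(-1)^i=(-1)^t\,\frac{1-(-\beta)^{t+1}}{1+\beta},\tag{7}$$
which has sign $(-1)^t$ and magnitude at least $\theta/2$. So $x$ alternates between $0$ and $-h$, and (2) holds. At both points the gap is $\Delta\Psi(2)\in[\Delta,2\Delta]$. Both are within $2R$ of the interval $[2R-h,-2R]$, on which $\varphi=0$.

**Case 2: $\theta\kappa G/L\le h<4R$ and $\theta>1/8$.** Start at $(h/2,0,0,0)$ and take
$$\varphi=\frac{\kappa G}hw_1^2+\frac L2z_1^2+\delta w_1z_1+\Delta\sum_{l=2}^4\Psi(2+z_l/R).$$
For small $\delta$ this is convex. Its Hessian is $\mathcal O(L)$ because $\kappa G/h\le8L$.

By (7), the first coordinate alternates between $\pm h/2$, and $\langle p_t,y_t\rangle=|p_t|\ge\kappa G/16$. Since $S_t\le8$, we have $|q_t|=\mathcal O(G)$ for small $\delta$, which gives (2). The gap always lies between $3\Delta$ and $7\Delta$. A minimizer is reached by setting $w_1=0$ and $z_2=z_3=z_4=-2R$, a move of length $\mathcal O(R)$.

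**Case 3: $\theta\kappa G/L\le h<4R$ and $\theta\le1/8$.** Let $P=\lfloor\min\{1/(8\theta),4R/h\}\rfloor\ge1$. Choose two slopes $g,g'$ as follows.

- (a) If $1/(8\theta)\le4R/h$, put $g=\kappa G$ and $g'=G$. Here $P\ge1/(16\theta)$.
- (b) Otherwise put $g=G$ and $g'=\delta$. Here $hP\ge2R$.

In both subcases $\theta P\le1/8$, $hP\le4R$ and $g/(hP)\le16L$.

*The cycle.* For $0\le t<2P$, set
$$a_t=P-t,\qquad e_t=1,\qquad b_t=\tfrac12\big(P+t(2P-1-t)\big).$$
Extend these sequences to $\mathbb Z$ so that a shift by $2P$ changes their sign. Direct substitution gives
$$a_t-a_{t+1}=e_t,\quad b_t-b_{t-1}=a_t,\quad e_tb_t=|b_t|\le P^2/2,\quad |a_t|+|a_{t+P}|=P.$$
For $0\le t<P$, we have $2b_t\ge P+tP$ and $2b_{t+P}\ge P+P(P-1-t)$. Hence, for all $t$,
$$|b_t|+|b_{t+P}|\ge P^2/2.\tag{8}$$

Plan the path $h(-t,a_t,a_{t+P},-t)$, whose signs are $y_t=(1,e_t,e_{t+P},1)$. Over one period, the $4P$ points $h(a_t,a_{t+P})$ go once around a diamond, so they are distinct and nonzero. For $l=2,3$, choose a smooth compactly supported $F_l$ that vanishes near the origin and satisfies $F_l(ha_t,ha_{t+P})=y_{t,l}-\beta y_{t-1,l}$ for all $t\in\mathbb Z$. Define
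$$\begin{aligned}\varphi={}&\frac g{2hP}(w_2^2+w_3^2+z_2^2+z_3^2)+\delta\sum_{l=2,3}F_l(w_2,w_3)\sin z_l\\&+4gR\,\Psi(5+w_1/R)+g'R\sum_{l=1,4}\Psi(2+z_l/R).\end{aligned}$$
For small $\delta$, the first line is strongly convex in its four variables and has its minimum at the origin. It also meets the required derivative bounds. Thus $\varphi$ is convex and $\min\varphi=0$.

Along the planned path, $q_{t,1}=q_{t,4}=g'S_t$, and $q_{t,l}=\delta(y_{t,l}-\beta^{t+1}y_{-1,l})$ for $l=2,3$. Since $\beta<1$, these have the planned signs, so the run follows the plan.

*Gap and distance.* Along the path, the gap is $\mathcal O(\Delta)$ and the distance to $\arg\min\varphi$ is $\mathcal O(R)$. In (a), the last sum contributes at least $2\Delta$ to the gap. In (b), the quadratic contributes at least $GhP/4\ge\Delta/2$.

*The cosine.* Summation by parts gives
$$p_{t,2}=\frac gP\sum_{i=0}^t\beta^{t-i}a_i=\frac gP\Big(b_t-\beta^tb_{-1}-\theta\sum_{i<t}\beta^{t-1-i}b_i\Big).$$
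The sequence $b$ has constant sign on each half-period, and successive half-periods cancel. So any sum of consecutive terms of $b$ has magnitude at most $P^3$. The weights $\beta^{t-1-i}$ are monotone and lie in $[0,1]$, so the last sum above has the same bound. The same argument applies to $p_{t,3}$, with the indices of $b$ shifted by $P$. Using (8) and $\theta P\le1/8$, we get
$$y_{t,2}p_{t,2}+y_{t,3}p_{t,3}\ge gP\big(\tfrac14-\beta^t\big),\qquad|p_{t,2}|,|p_{t,3}|\le g\min\{S_t,2P\}.\tag{9}$$

The derivative $\partial_{w_1}\varphi$ is nonnegative, and it equals $4g$ during the first $P$ steps. For $t<P$, we therefore have $p_{t,1}=4gS_t$ and $\langle p_t,y_t\rangle\ge2gS_t$. For $t\ge P$, we have $p_{t,1}\ge4gP\beta^t$, and (9) gives $\langle p_t,y_t\rangle\ge\frac34p_{t,1}+\frac14gP$. In both ranges,
$$\langle p_t,y_t\rangle=\Omega\big(|p_t|+g\min\{S_t,P\}\big).$$
In (a), $S_t\le16P$ and $|q_t|=\mathcal O(GS_t)$, so (2) follows. In (b), $|q_t|=\mathcal O(\delta/\theta)$, which is at most $g$ for small $\delta$. So (2) follows again.

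**Case 4: $h<\theta\kappa G/L$ and $\theta\sigma^2\ge(\kappa G)^2$.** Use the noisy ridge with $\Phi=\Psi+19\Psi(\cdot-4)$, which is admissible by Section A.3. By (6),
$$|\ell_{t+1}-\ell_t|\le\frac{5\kappa h}R\le\frac{5\theta\kappa^2G^2}{L\Delta}\le\frac\theta{10}.$$
So $\ell$ changes by less than 1 over any $k$ steps.

If $\ell_t\ge6$, then $\Phi'=20$ at the last $k$ times, so $\overline{\Phi'(\ell)}_t\ge19$. Since $\overline\xi_t\ge-5$, we get $B_t>0$, and $\ell$ decreases. Hence $\ell_t\le7$ always. The iterate is thus within $7R$ of the half-space $\{\ell\le0\}$, on which $\varphi$ is minimal.

If $\ell_t\le3$, the same reasoning gives $\overline{\Phi'(\ell)}_t\le1.2$. Lemma A.1 and (6) then yield
$$\ell_{t+1}-\ell_t\ge\frac{\kappa h}R(3-8X_t).\tag{10}$$

Suppose $\ell_t<2$, and let $j<t$ be the last time with $\ell_j\ge3$. Then $\ell_{j+1}\ge2.9$, and (10) applies at the times $j+1,\dots,t-1$. Since $\ell$ falls over this interval, the average of $X_{j+1},\dots,X_{t-1}$ exceeds $3/8$.

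The maximal ergodic inequality (Wiener, 1939) states that a stationary nonnegative sequence $(Y_i)$ satisfies
$$\mathbb P\Big(\sup_{d\ge1}\frac1d\sum_{i=1}^dY_i>a\Big)\le\frac{\mathbb EY_1}a\qquad\text{for }a>0.$$
Applying it to $Y_i=X_{t-i}$ gives $\mathbb P(\ell_t<2)\le1/3$. When $\ell_t\ge2$, the gap is at least $\Delta$.

**Case 5: $h<\theta\kappa G/L$ and $\theta\sigma^2<(\kappa G)^2$.** Use the ridge with $\Phi=\Psi$ and $\xi=0$. While $\ell\ge2$, both $A_t$ and $B_t$ are positive, so (2) holds and $\ell_t=3-5\kappa ht/R$. The gap is then at least $\Delta$, and the distance to $\{\ell\le0\}$ is at most $3R$. This lasts for all $t\le R/(5\kappa h)$, and
$$\frac R{5\kappa h}\ge\frac{L\Delta}{5\theta(\kappa G)^2}\ge\frac{T_0}{10}.$$
The last inequality uses $1/\theta\ge\max\{1,\sigma^2/(\kappa G)^2\}$. ∎

### C.2 PROOF OF THEOREM 3.6

Apply Lemma 3.5 with the rescaled parameters of Section B.2. The lift is convex, and its third derivative is $\mathcal O(\epsilon^3/(n^{3/2}\Delta^2))$. This is at most $s$ when $c$ is small.

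For a convex function, the gradient norm is at least the gap divided by the distance to the minimizers. So for each $t\le T_0/10$, we have $|\nabla\varphi(w_t,0)|=\Omega(G)$ with probability at least $2/3$. The rest of Section B.2 applies unchanged. ∎

## D CONVEX CASE UNDER FROBENIUS NORM LIPSCHITZ SMOOTHNESS

### D.1 PROOF OF THEOREM 3.8

Apply Lemma 3.5 with $L/C$, $\sigma/C$ and $C\kappa$ in place of $L,\sigma,\kappa$, and with
$$\Delta=4\epsilon,\qquad R=\frac{\sqrt n\,D}{C},\qquad G=\frac\Delta R.$$
The condition $G^2\le(L/C)\Delta/16$ follows from $\epsilon\le c\,nLD^2$.

For large $C$, the lift is convex, satisfies Assumptions 2.1–2.3, and has initial gap $\mathcal O(\epsilon)$. Each iterate differs from some minimizer by a matrix in the range of $\mathcal W$ with Frobenius norm $\mathcal O(R)$. By Lemma 2.4(i), that matrix has spectral norm $\mathcal O(R/\sqrt n)$, which is at most $D$ for large $C$. So Assumption 3.7 holds.

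For every $t\le T_0/10$, the expected gap is at least $\frac23\cdot\frac\Delta2>\epsilon$. Finally,
$$T_0=\Theta\Big(\frac{LR^2}{\kappa^2\epsilon}\Big(1+\frac{\sigma^2R^2}{\kappa^2\epsilon^2}\Big)\Big)=\Theta(T_{\rm cvx}).\qquad∎$$
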